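# MULTILEVEL PROGRAMS WITH SEVERAL REVERSE CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A constraint $g(x)\le 0$ is called *reverse convex* when $g$ is concave, so that the points it forbids form a convex set. If we write $\varphi_i=-g_i$, a system of $m$ such constraints has a solution in a polytope $X$ exactly when $\max_{x\in X}\min_i\varphi_i(x)\ge0$.

We study systems whose variables are chosen in turn by someone who wants to satisfy the constraints and by an opponent. This leads to the problem

$$\text{(P)}\qquad\text{Compute}\quad v=\mathop{Q_1}_{x^1\in X_1}\ \cdots\ \mathop{Q_k}_{x^k\in X_k}\ \min_{1\le i\le m}\varphi_i(x^1,\dots,x^k).$$

Here the $Q_j$ are alternately min and max, with $Q_k=\max$. The ranges $X_j\subset R^{n_j}$ are compact and convex, those of the maximizer are polytopes, and each $\varphi_i$ is continuous and jointly convex in all $n=n_1+\dots+n_k$ variables.

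For $k=2$ the problem asks whether a reverse convex system is solvable for every value of a parameter. Seen from the minimizer's side, it asks for a design under which every scenario is served by one of $m$ convex modes of operation. Larger $k$ gives multistage versions of these questions.

For one level, the work of Ueing [17] and of Hillestad and Jacobsen [11] shows that purely reverse convex programs have a finite combinatorial structure. The approach of Tuy [16] and Thach [14] is different. It merges the $m$ constraints into one, using an additional variable and an additional convex constraint, and then applies outer approximation. As Hildebrand and Göß [10] observe, the new convex constraint destroys the polyhedral structure of the domain. In fact, the class of problems so obtained can describe any closed set, and solving it within $\varepsilon$ costs a power of $1/\varepsilon$ (Section 7).

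For several levels, quantifier elimination [1], [6] applies when the data are polynomial. It does not apply to general convex functions, whose graphs may cross infinitely often. We know of no earlier method for an arbitrary number of levels whose cost is polynomial in $\log(1/\varepsilon)$.

We show that convexity alone permits the elimination of variables, and we determine its cost.

First, a projection of the complement of finitely many convex sets is again the complement of finitely many convex sets (Theorem 1). Correspondingly, $v$ is given by a fixed min–max formula in the optimal values of finitely many convex programs (Theorem 2). No smoothness or stability is assumed.

Second, suppose that the ranges are unit cubes, and that the $\varphi_i$ are bounded by 1, are 1-Lipschitz, and are given by a first-order oracle. Put

$$E=n_1(n_2+1)(n_3+1)\cdots(n_k+1).\tag{1}$$

Our main result is that, for fixed $n$, the value $v$ can be found within $\varepsilon$ by

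$$O\big(m^{E}\log^2(1/\varepsilon)\big)$$

oracle calls (Theorem 3), and that **the exponent $E$ is exact for every choice of $n_1,\dots,n_k$**. Every algorithm, even a randomized one, needs $\Omega(m^E)$ calls once $\varepsilon$ is below a suitable negative power of $m$ (Theorem 4).

Section 2 contains the elimination theorems. The algorithm is described in Section 3 and analysed in Section 4, and the lower bound is proved in Section 5. Section 6 allows the minimizer any number of variables, provided that $m$, $k$ and the numbers of vertices of the maximizer's polytopes are bounded. Section 7 discusses the hypotheses and earlier work. Two examples are worked out in the Appendix.

## 2. REDUCTION TO FINITELY MANY CONVEX PROGRAMS

We begin with the qualitative fact. The sets in it need not be open, closed or bounded.

**THEOREM 1.** *Let $C_1,\dots,C_m$ be convex subsets of $R^p\times R$. The projection on $R^p$ of the complement of $C_1\cup\dots\cup C_m$ is the complement of a union of at most $2^m m!$ convex sets.*

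*Proof.* Let $I_i(x)=\{t:(x,t)\in C_i\}$, and let $\bar I_i(x)$ be the closure of this interval. For $0<\theta<1$ we have
$$I_i(\theta x+(1-\theta)x')\supset\theta I_i(x)+(1-\theta)I_i(x'),$$
and likewise for the closures. Hence each of the following conditions defines a convex set of points $x$:

- $I_i(x)$ is unbounded below;
- $I_i(x)$ is unbounded above;
- $I_i(x)\cap\bar I_j(x)\neq\emptyset$.

Call $i$ and $j$ adjacent at $x$ if the third condition holds for $(i,j)$ or for $(j,i)$. We claim that the $I_i(x)$ cover $R$ if and only if there is a chain of distinct, consecutively adjacent indices whose first interval is unbounded below and whose last is unbounded above.

The union of the intervals of such a chain is connected and unbounded on both sides, so it is $R$. Conversely, a cover contains an interval that is unbounded below. Let $J$ be the set of indices that can be reached from it by a chain. The union of the intervals indexed by $J$ and the union of the others cover $R$, and neither meets the closure of the other. The second union is therefore empty, and some interval indexed by $J$ is unbounded above.

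A chain, together with a choice of order for each adjacency, thus defines a convex set, and these sets make up the complement of the projection. Their number is at most $\sum_{r=1}^m2^{r-1}m!/(m-r)!\le2^mm!$. □

Consequently, finite unions of convex sets are closed under finite union, finite intersection, and both quantifiers. Linear constraints on a quantified variable are allowed, since the complement of a halfspace is convex.

The factorial growth cannot be avoided (Appendix, Example 2). An efficient method must therefore never list the convex pieces. It will work instead with the few convex conditions from which they are formed.

From now on we assume:

(i) each $X_j$ is nonempty, compact and convex, and is a polytope if $Q_j=\max$;

(ii) each $\varphi_i$ is continuous and convex on $X_1\times\dots\times X_k$.

In this section the $Q_j$ need not alternate. Let $v_j(x^1,\dots,x^j)$ be the value that remains when the first $j$ blocks are fixed. Thus $v_k=\min_i\varphi_i$ and $v_0=v$. These functions are continuous.

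We define index sets $A_j$ and convex functions $\psi_\alpha(x^1,\dots,x^j)$, $\alpha\in A_j$, by descending induction. Put $A_k=\{1,\dots,m\}$ and $\psi_i=\varphi_i$. An element of $A_{j-1}$ is a pair $\alpha=(F,I)$, where

- $I\subset A_j$ and $1\le|I|\le n_j+1$;
- $F=X_j$ if $Q_j=\min$, while $F$ is any nonempty face of $X_j$, possibly $X_j$ itself, if $Q_j=\max$.

With $x=(x^1,\dots,x^{j-1})$, we set

$$\psi_\alpha(x)=\min_{t\in F}\ \max_{\beta\in I}\ \psi_\beta(x,t).\tag{2}$$

A maximum of minima over independent variables equals the minimum of the maximum. Unfolding (2), we therefore obtain for $\alpha\in A_j$

$$\psi_\alpha(x^1,\dots,x^j)=\min_{y\in Y_\alpha}\Phi_\alpha(x^1,\dots,x^j,y).\tag{3}$$

Here $Y_\alpha$ is a product of ranges and faces of ranges. The function $\Phi_\alpha$ is the maximum of at most $\prod_{l>j}(n_l+1)$ *terms* $\varphi_i(x^1,\dots,x^j,y^{j+1},\dots,y^k)$, in which each $y^l$ is one of the components of $y$. So evaluating $\psi_\alpha$ means solving one convex program.

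The following comparison principle is the basis of the method. Primes refer to a second system $\varphi'_1,\dots,\varphi'_m$ satisfying (ii), with the same $X_j$ and $Q_j$.

**PROPOSITION 1.** *Let $0\le j\le k$ and $x,x'\in X_1\times\dots\times X_j$. Suppose that for every $\alpha\in A_j$,*
$$\psi_\alpha(x)\le0\ \Longrightarrow\ \psi'_\alpha(x')\le0.$$
*Then $v_j(x)\le0$ implies $v'_j(x')\le0$.*

*Proof.* This is clear for $j=k$. Assume it for $j$, and let $x,x'$ satisfy the hypothesis for $j-1$. For $\beta\in A_j$ consider the closed convex sets
$$U_\beta=\{t\in X_j:\psi_\beta(x,t)\le0\},\qquad U'_\beta=\{t\in X_j:\psi'_\beta(x',t)\le0\}.$$
Put $S(t)=\{\beta:t\in U_\beta\}$, and say that $t'$ *dominates* $t$ if $t'\in U'_\beta$ for all $\beta\in S(t)$. In that case, by induction, $v_j(x,t)\le0$ implies $v'_j(x',t')\le0$.

Let $F(t)$ be the smallest face of $X_j$ containing $t$ if $Q_j=\max$, and let $F(t)=X_j$ otherwise. By the hypothesis, any $n_j+1$ or fewer of the sets $F(t)\cap U'_\beta$, $\beta\in S(t)$, have a common point. Helly's theorem gives a point $b(t)\in F(t)$ that dominates $t$. This settles the case $Q_j=\min$.

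For $Q_j=\max$ it suffices to show that *every* $t'\in X_j$ dominates some point. Each $t\in X_j$ has a relatively open neighbourhood $N_t$ that misses every $U_\beta$ not containing $t$ and every face not containing $t$. For $s\in N_t$ we then have $S(s)\subset S(t)$ and $F(t)\subset F(s)$.

Take a finite partition of unity $\{\theta_t\}$ subordinate to these neighbourhoods, and put $f(s)=\sum_t\theta_t(s)b(t)$. The map $f$ is continuous. By convexity, $f(s)$ lies in $F(s)$ and dominates $s$.

It remains to see that $f$ is onto. Given $t'\in X_j$, apply Brouwer's theorem to the map that sends $s$ to the point of $X_j$ nearest to $s+t'-f(s)$. At a fixed point $s$, the linear function $\langle t'-f(s),\cdot\rangle$ attains its maximum over $X_j$ at $s$. It therefore attains it on all of $F(s)$, and in particular at $f(s)$. Hence $\langle t'-f(s),t'-f(s)\rangle\le0$, that is, $t'=f(s)$. □

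**THEOREM 2.** *Under* (i) *there is a family $\mathcal S$ of nonempty subsets of $A_0$, depending only on $m$, the $X_j$ and the $Q_j$, such that for all data satisfying* (ii),
$$v=\min_{S\in\mathcal S}\ \max_{\alpha\in S}\ \psi_\alpha.\tag{4}$$
*If the $\varphi_i$ depend on a parameter $u$ and are jointly convex in $(u,x)$, then each $\psi_\alpha$ is convex in $u$. In that case $v$ is the minimum of finitely many convex functions of $u$.*

*Proof.* Let $\mathcal S$ consist of the sets $\{\alpha\in A_0:\psi_\alpha\le0\}$ that arise from data with $v\le0$. By Proposition 1 with $j=0$, any data satisfy $v\le0$ if and only if there is an $S\in\mathcal S$ with $\psi_\alpha\le0$ for all $\alpha\in S$. Constant data show that $\mathcal S\ne\emptyset$ and $\emptyset\notin\mathcal S$.

Subtracting a number $\lambda$ from every $\varphi_i$ subtracts $\lambda$ from $v$ and from every $\psi_\alpha$. So the two sides of (4) are at most $\lambda$ for the same values of $\lambda$, and they are equal. Convexity in $u$ follows from (3). □

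*Remark 1.* The two proofs are unchanged if $\min_i\varphi_i$ is replaced by any expression built from the $\varphi_i$ by minima and maxima. The family $\mathcal S$ then depends on that expression too.

## 3. SOLUTION METHOD

In Sections 3–5 we add the assumption

(iii) $X_j=[0,1]^{n_j}$, and each $\varphi_i$ is 1-Lipschitz and satisfies $|\varphi_i|\le1$.

An *oracle call* specifies an index $i$ and a point of the cube. It returns the value and a subgradient of $\varphi_i$ at that point. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$.

Formula (4) is not yet the algorithm we want. The family $\mathcal S$ may be very large, and $A_0$ has more than $m^E$ elements. We deal with both points by stopping the elimination one variable early and using the solutions of the convex programs to build a polyhedral model.

Let $\xi$ be the first coordinate of $x^1$. If $n_1>1$, split the first block into $\xi$ and a block of $n_1-1$ variables, both carrying the operation $Q_1$. In this section and the next, the blocks are renumbered accordingly, while $E$ keeps its value (1). The product of the numbers $n_j+1$ over the blocks after $\xi$ is then exactly $E$. Since $|A_{j-1}|\le3^{n_j}|A_j|^{n_j+1}$, we get

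$$|A_1|=O(m^E).\tag{5}$$

For $\alpha\in A_1$, the set $Y_\alpha$ in (3) is a cube of dimension at most $nE$. The function $\Phi_\alpha(\xi,y)$ is convex and 1-Lipschitz and has at most $E$ terms. We write $V(\xi)=v_1(\xi)$, so that $v$ is the minimum or the maximum of $V$ on $[0,1]$.

Given polytopes $K_1,\dots,K_m$, possibly empty, define

$$Z=\{\xi\in[0,1]:\ \mathsf Q_2x^2\in X_2\ \cdots\ \mathsf Q_kx^k\in X_k,\ \ (\xi,x^2,\dots,x^k)\in K_1\cup\dots\cup K_m\},\tag{6}$$

where $\mathsf Q_j$ is $\exists$ if $Q_j=\min$ and $\forall$ if $Q_j=\max$. Computing $Z$ needs no oracle calls.

**ALGORITHM 1.**

*Initialization.* Put $\delta=\varepsilon/2$, $\lambda_-=-1$, $\lambda_+=1$, $\bar\xi=0$.

*Iteration.* If $\lambda_+-\lambda_-\le\delta$, stop and return $\lambda_+$ and $\bar\xi$. Otherwise put $\lambda=(\lambda_-+\lambda_+)/2$, perform the following steps, and repeat.

1) For each $\alpha\in A_1$ and each sign $\kappa=\pm1$, solve within $\delta/2$ the convex program
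$$\text{Minimize }\ \kappa\xi+\frac4\delta\max\{\Phi_\alpha(\xi,y)-\lambda,\,0\},\quad\text{s.t. }\xi\in[0,1],\ y\in Y_\alpha.\tag{7}$$
In the solution found, replace $\xi$ by the point of $[0,1]$ nearest to $\xi-\kappa\delta/2$. If now $\Phi_\alpha(\xi,y)\le\lambda+\delta$, then for each term $\varphi_i(z)$ of $\Phi_\alpha(\xi,y)$ record the point $z$ under the index $i$.

2) Let $K_i$ be the convex hull of the points recorded under $i$ in this iteration. Compute the set $Z$ in (6).

3) Update as follows.

- For $Q_1=\min$: if $Z\ne\emptyset$, set $\lambda_+=\lambda$ and choose $\bar\xi\in Z$. Otherwise set $\lambda_-=\lambda$.
- For $Q_1=\max$: if $Z\ne[0,1]$, set $\lambda_-=\lambda$ and choose $\bar\xi\in[0,1]\setminus Z$. Otherwise set $\lambda_+=\lambda$.

*Remark 2.* Once $\xi$ is fixed, the remaining problem has the same form, with an exponent no larger than $E$. The algorithm can therefore be repeated to produce nearly optimal moves for either player, one coordinate at a time.

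*Remark 3.* If only oracle calls are counted, one may instead compute every $\psi_\alpha$, $\alpha\in A_0$, within $\varepsilon$ and substitute the results in (4). For fixed $m$ and $n$ this takes $O(\log(1/\varepsilon))$ calls.

## 4. CONVERGENCE PROPERTIES

**THEOREM 3.** *Assume* (i)–(iii) *and let $0<\varepsilon<1/2$. Algorithm 1 stops after $O(m^E\log^2(1/\varepsilon))$ oracle calls, with*
$$|\lambda_+-v|\le\varepsilon,\qquad|V(\bar\xi)-v|\le\varepsilon.$$
*If $n$ is fixed and the oracle's answers are rational, of length polynomial in that of the query, then the running time is polynomial in $m$ and $\log(1/\varepsilon)$.*

The polytope $K_i$ need not be close to the sublevel set of $\varphi_i$. The next two lemmas show that the model nevertheless gives the right answer.

Fix an iteration. Let $\varphi'_i$ be the distance to $K_i$, or the constant 1 if $K_i=\emptyset$. These functions satisfy (ii), and $Z=\{\xi:v'_1(\xi)\le0\}$.

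**LEMMA 1.** *If $\alpha\in A_1$ and $\psi_\alpha(\xi)\le\lambda$, then $\psi'_\alpha(\xi)\le0$.*

*Proof.* Suppose that the interval $\{\psi_\alpha\le\lambda\}=[a,b]$ is nonempty. For $\kappa=1$ the optimal value of (7) is at most $a$. The solution found therefore satisfies
$$\xi\le a+\delta/2,\qquad\Phi_\alpha(\xi,y)-\lambda\le\frac\delta4\Big(1+\frac\delta2\Big)\le\frac\delta2.$$
After the shift we have $\xi\le a$ and $\Phi_\alpha(\xi,y)\le\lambda+\delta$. So the points of all its terms are recorded. By (3), applied to the primed data, $\psi'_\alpha(\xi)\le0$.

In the same way, $\kappa=-1$ gives a point $\xi\ge b$ with $\psi'_\alpha(\xi)\le0$. Since $\psi'_\alpha$ is convex, it is nonpositive on $[a,b]$. □

**LEMMA 2.** $\{\xi:V(\xi)\le\lambda\}\subset Z\subset\{\xi:V(\xi)\le\lambda+\delta\}.$

*Proof.* For the first inclusion, apply Proposition 1 to the systems $\varphi_i-\lambda$ and $\varphi'_i$, with $j=1$ and $x=x'=\xi$. Its hypothesis is Lemma 1.

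For the second, note that $\varphi_i\le\lambda+\delta$ on $K_i$ by convexity. Replacing each $K_i$ in (6) by the larger set $\{\varphi_i\le\lambda+\delta\}$ can only enlarge $Z$, and it produces the set $\{V\le\lambda+\delta\}$. □

*Proof of Theorem 3.* By Lemma 2, the inequalities $\lambda_-\le v\le\lambda_++\delta$ hold throughout. So does $V(\bar\xi)\le\lambda_++\delta$ when $Q_1=\min$, and $V(\bar\xi)\ge\lambda_-$ when $Q_1=\max$. At termination these give both error bounds.

There are $O(\log(1/\varepsilon))$ iterations. By (5), each solves $O(m^E)$ programs (7). Such a program minimizes a convex function with Lipschitz constant $O(1/\delta)$ over a cube of bounded dimension. The ellipsoid method [9], [13] solves it within $\delta/2$ by $O(\log(1/\delta))$ evaluations, each of which costs at most $E$ oracle calls.

For the running time, we may take $\varepsilon$ to be a power of 2 and round the solutions of (7) to $O(\log(1/\varepsilon))$ bits. In fixed dimension, inequality descriptions of the $K_i$ can be found in polynomial time. Then (6) is a first-order formula of polynomial length in a fixed number of real variables. Cylindrical decomposition [6] eliminates its quantifiers and supplies sample points in polynomial time. □

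## 5. OPTIMALITY OF THE EXPONENT

We return to the original alternating blocks of (P), with $Q_k=\max$.

**THEOREM 4.** *For all positive integers $n_1,\dots,n_k$ there are constants $c,C,m_0>0$ with the following property. Let $m\ge m_0$ and $0<\varepsilon\le m^{-C}$. Suppose that an algorithm returns $v$ within $\varepsilon$, with probability at least $2/3$, for all data satisfying* (i)–(iii). *Then it makes at least $c\,m^E$ oracle calls in the worst case. This remains true if each call returns values and subgradients of all $m$ functions.*

We shall use the inner levels to define a fine grid whose spacing is variable. This gives the first player about $m^E$ nearly tied choices, each of which can be perturbed separately. The construction takes three lemmas.

Let $N$ be a large integer. A quantity is *moderate* if its absolute value is at most $N^{O(1)}$. All boxes and affine maps below have moderate data. A function on a box is *simple* if it is the minimum of $O(N)$ convex functions with moderate values and Lipschitz constants.

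For $2\le j\le k+1$, a function $f$ on a box is *$j$-representable* if
$$f(z)=\mathop{Q_j}_{x^j\in X_j}\cdots\mathop{Q_k}_{x^k\in X_k}F(z,x^j,\dots,x^k)$$
for a simple $F$. For $j=k+1$ this means that $f$ is simple, and we put $Q_{k+1}=\min$. The operations in the next lemma will be used only a number of times bounded in terms of $n$.

**LEMMA 3.** a) *The class of $j$-representable functions is preserved by affine substitution, by multiplication by a moderate positive number, and by taking the sum, maximum or minimum with an affine function.*

b) *If $f_1,\dots,f_r$ are $j$-representable on the same box and $r=O(1)$, then so is $Q_j\{f_1,\dots,f_r\}$.*

*Proof.* a) These operations commute with $Q_j,\dots,Q_k$, and they preserve simple functions. For the maximum, use $\max\{a,\min_i\gamma_i\}=\min_i\max\{a,\gamma_i\}$.

b) The case $j=k+1$ is clear. Otherwise we let the first coordinate $t$ of $x^j$ also select the index $l$.

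Let $F_l$ represent $f_l$, and choose a moderate $B$ with $|F_l|\le B$ for all $l$. Put $u=3rt$. On the slab $3l-3\le u\le3l$, let $\tau(u)$ be the point of $[0,1]$ nearest to $u-3l+2$. Let $e(u)$ equal $-B$ at the two ends of the slab, equal $B$ on its middle third, and be affine on the outer thirds. Write $F_l^\tau$ for $F_l$ with $t$ replaced by $\tau(u)$. On this slab define
$$F=\min\{F_l^\tau,e\}\ \text{ if }Q_j=\max,\qquad F=\max\{F_l^\tau,-e\}\ \text{ if }Q_j=\min.$$
The definitions agree where two slabs meet. Hence $F$ has a moderate Lipschitz constant $K$.

If $Q_j=\max$, then $F\le F_l^\tau$ on slab $l$. Equality holds on the middle third, where $\tau$ runs through all of $[0,1]$. So applying $Q_j,\dots,Q_k$ to $F$ gives $\max_lf_l$. The case $Q_j=\min$ is symmetric.

It remains to show that $F$ is simple. On each third $\Pi$ of a slab, $\tau$ and $e$ are affine, so $F$ is the minimum there of $O(N)$ convex functions $\gamma$. Extend each of them to the whole box by
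$$\tilde\gamma(\omega)=\min_{\omega'\in\Pi}\{\gamma(\omega')+K|\omega-\omega'|\}.$$
This function is convex and $K$-Lipschitz. It is at least $F$ everywhere and at most $\gamma$ on $\Pi$. Therefore $F$ is the minimum of all the $\tilde\gamma$. □

For an integer $L\ge1$ and for $s\ge0$, put
$$D_L(y,s)=\min\{|y-ps|:\ p=0,1,\dots,L-1\}.$$
Define $L_{k+1}=N$ and $L_j=L_{j+1}^{\,n_j+1}$.

**LEMMA 4.** *For $2\le j\le k+1$, both $D_{L_j}$ and $-D_{L_j}$ are $j$-representable on every moderate box in the halfplane $s\ge0$.*

*Proof.* We first note the identity
$$D_L(y,s)=\max\{\,s/2-D_L(y-s/2,s),\ -y,\ y-(L-1)s\,\}.\tag{8}$$
For $0\le y\le(L-1)s$, the first entry equals $D_L(y,s)$ and the other two are nonpositive. Outside this interval, one of the last two entries equals $D_L(y,s)$ and the first is no larger. By (8) and Lemma 3a, it is enough at each level to represent one of $D_L$ and $-D_L$.

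The function $D_N$ is simple, which settles $j=k+1$. For $j\le k$, put $L=L_{j+1}$ and $r=n_j+1$. Then
$$D_{L^r}(y,s)=\min_{y_1+\dots+y_r=y}\ \max_{1\le l\le r}\ r\,D_L(y_l,L^{l-1}s).\tag{9}$$
Indeed, the left side is at most the right side by the triangle inequality. For the converse, let $ps$ be a grid point nearest to $y$, write $p=\sum_lp_lL^{l-1}$ in base $L$, and take $y_l=p_lL^{l-1}s+(y-ps)/r$.

These $y_l$ are moderate. So the $n_j$ free variables in (9) may be confined to a moderate box, which we identify affinely with $X_j$.

If $Q_j=\min$, then $Q_{j+1}=\max$. By induction and Lemma 3, the inner maximum in (9) is $(j+1)$-representable, and hence $D_{L^r}$ is $j$-representable. If $Q_j=\max$, then $Q_{j+1}=\min$, and the negative of (9) represents $-D_{L^r}$ in the same way. □

We now construct the first level. Put
$$d=n_1,\qquad L=L_2,\qquad b=\lfloor(L-1)/d\rfloor,\qquad\rho=\frac1{10d}.$$
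Identify $X_1$ affinely with $W=[\frac12,b+\frac12]^d$, and call the points $p\in\{1,\dots,b\}^d$ *sites*. Their number is $b^d=\Omega(N^E)$. For small $\theta$ and $w\in W$, let
$$G_\theta(w)=\max\Big\{\max_{1\le l\le d}D_L(w_l+\rho,\,1+\theta w_l),\ \ \frac1dD_L\Big(\sum_lw_l-d\rho,\,1\Big)\Big\}.$$

**LEMMA 5.** *Let $h$ be a function on $W$ with values $O(L^2)$ and Lipschitz constant $O(L)$. If $|\theta|L^2$ is below a sufficiently small constant, then*
$$\min_{w\in W}\Big[G_\theta(w)+\frac{\theta}{2d}h(w)\Big]=\rho+\min_{p\text{ a site}}\frac\theta{2d}\big(h(p)-|p|^2\big)+O(\theta^2L^3).\tag{10}$$

*Proof.* Let $p$ be a site, write $w=p+z$, and let $\bar z$ be the mean of the coordinates of $z$. By the definition of $D_L$,
$$G_\theta(w)\le\max\big\{\max_l|\rho+z_l-\theta p_lw_l|,\ |\rho-\bar z|\big\}.\tag{11}$$
Choose $z_l=\theta p_l^2-\theta|p|^2/(2d)$, so that $z=O(|\theta|L^2)$ and $\bar z=\theta|p|^2/(2d)$. Every entry in (11) then equals $\rho-\theta|p|^2/(2d)+O(\theta^2L^3)$. Also $\theta h(w)=\theta h(p)+O(\theta^2L^3)$. This proves the upper estimate in (10).

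Now let $w$ attain the minimum. By what was just shown,
$$G_\theta(w)\le\rho+O(|\theta|L^2)<2\rho.$$
Let $p_l$ be an integer that attains $D_L(w_l+\rho,1+\theta w_l)$. Since we may assume $|\theta|L^2\le\rho$, we get $|w_l-p_l|<4\rho<1/2$. Hence $p$ is a site. Moreover
$$\Big|\sum_lw_l-d\rho-\sum_lp_l\Big|<5d\rho=\frac12,$$
so equality holds in (11) for this $p$.

It follows that $z_l\le O(|\theta|L^2)$ for every $l$, and that $\bar z\ge-O(|\theta|L^2)$. Together these give $z=O(|\theta|L^2)$.

Finally, drop the absolute values in (11) and average the entries, with weight $1/(2d)$ on each of the first $d$ and weight $1/2$ on the last. This yields $G_\theta(w)\ge\rho-\theta\langle p,w\rangle/(2d)$. Replacing $w$ by $p$ in $\theta\langle p,w\rangle$ and in $\theta h(w)$ changes them by $O(\theta^2L^3)$, and the lower estimate follows. □

*Proof of Theorem 4.* For a set $T$ of sites, put
$$h_T(w)=|w|^2-\sum_{p\in T}\big(\max\{\tfrac14-|w-p|,\,0\}\big)^2.$$
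The closed balls of radius $1/4$ about the sites are disjoint. Near the ball about $p\in T$, the function $h_T$ is an affine function plus $\chi(|w-p|)$, where $\chi(t)=t/2-1/16$ for $t\le1/4$ and $\chi(t)=t^2$ for $t\ge1/4$. Since $\chi$ is convex and increasing, $h_T$ is locally convex, hence convex. At a site $p$, the difference $h_T(p)-|p|^2$ equals $-1/16$ if $p\in T$ and $0$ otherwise.

Let $\sigma=1$ if $Q_1=\min$ and $\sigma=-1$ if $Q_1=\max$. Put $\eta=c_0L^{-3}$, with a small constant $c_0>0$, and $\theta=\sigma\eta$. Since $Q_2$ is opposite to $Q_1$, Lemmas 3 and 4 show that $\sigma G_\theta$ is 2-representable, say by the simple function $\min_i\gamma_i$. Consider the $O(N)$ convex functions
$$\varphi_i^T=\gamma_i+\frac\eta{2d}h_T(w).$$
The value of (P) for these data is $\sigma$ times the left side of (10) with $h=h_T$. Thus
$$v^T=\sigma\rho+\frac\eta{2d}\mathop{Q_1}_{p\text{ a site}}\big(h_T(p)-|p|^2\big)+O(c_0\eta).$$

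Let $T_0$ be empty if $Q_1=\min$, and let it be the set of all sites if $Q_1=\max$. Let $T_p$ differ from $T_0$ exactly in the site $p$. For $c_0$ small enough,
$$|v^{T_p}-v^{T_0}|\ge\frac{\eta}{64d}.$$
Yet the two sets of data coincide whenever $w$ is outside the ball about $p$.

Divide all the data by a moderate number so that (iii) holds. Choose $N=\Omega(m)$ so that there are at most $m$ functions, and repeat one of them to obtain exactly $m$. For a suitable $C$, the gap between the values now exceeds $2m^{-C}$.

Let the oracle return subgradients of least norm, and suppose the algorithm makes at most $q$ calls. On the data $T_0$, some ball, say the one about $p$, is queried with probability at most $q/b^d$. With the same random choices, the runs on $T_0$ and $T_p$ are identical unless this ball is queried. No answer is correct for both, so $q/b^d\ge1/3$. Hence $q=\Omega(m^E)$. □

## 6. CASE WHERE THE MINIMIZER HAS MANY VARIABLES

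When $m$ is bounded, the dimensions of the minimizing blocks need not be.

**THEOREM 5.** *Assume* (i) *and* (ii). *Suppose that $m$, $k$ and the number of vertices of each of the maximizer's polytopes are at most $q$. Then $v$ is the least of the optimal values of at most $c(q)$ convex programs, each using at most $c(q)$ copies of the variables and of the functions $\varphi_i$. The number $c(q)$ depends on $q$ alone.*

*In particular, let each $\varphi_i$ be a maximum of rational affine functions, and let the $X_j$ be rational polytopes, those of the maximizer being given by their vertices. Then, for fixed $q$, the value $v$ can be computed exactly in polynomial time.*

*Proof.* By an affine substitution we may assume that each range of the maximizer is the standard simplex with $q$ vertices.

Call a function *elementary* if it has the form (3), with the number of terms and the number of components of $y$ bounded in terms of $q$. A maximum of boundedly many elementary functions is elementary. So is the minimum of an elementary function over a range or over a face of a range.

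We claim that every $v_j$ is the minimum of boundedly many elementary functions. This holds for $j=k$. If $Q_j=\min$, we pass from $j$ to $j-1$ by exchanging two minima. If $Q_j=\max$, we apply Theorem 2 to the single block $x^j$, with the elementary functions as data and the earlier blocks as parameters. The case $j=0$ is the first assertion.

The families $\mathcal S$ used here come from a finite list that depends only on $q$, so they can be built into the algorithm. For polyhedral data, each of the resulting convex programs is a linear program of polynomial size. □

As an application, consider the $K$-adaptability problem of Bertsimas and Caramanis [3], with continuous variables and an uncertain right-hand side $b(\omega)$ that is affine in $\omega$. One minimizes $z$ over $(x,y_1,\dots,y_K,z)$, subject to the requirement that for every $\omega$ in a polytope $\Omega$ some $i$ satisfies
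$$Ax+By_i\le b(\omega),\qquad\langle c,x\rangle+\langle d,y_i\rangle\le z.$$
Kedad-Sidhoum, Medvedev and Meunier [12] proved that this is solvable in polynomial time for $K\le3$ when $\Omega$ has a bounded number of vertices.

Let $\varphi_i$ be the largest difference between a left side and its right side in the $i$-th system. The requirement reads $\max_\omega\min_i\varphi_i\le0$. By the maximizing step of the proof above, it defines a union of boundedly many projections of polyhedra of polynomial size. The problem is therefore solvable in polynomial time for *every* fixed $K$ when $\Omega$ has a bounded number of vertices.

## 7. DISCUSSION

1) The maximizer's ranges must be polytopes. Let $D\subset R^d$ be nonempty, compact and convex, and consider the $2d$ affine functions $1\pm(t_l-u_l)$ of $t\in D$ and a parameter $u$. The maximum over $t$ of their minimum is nonpositive exactly when $u$ lies outside the open set $D+(-1,1)^d$.

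Suppose that this complement is a finite union of convex sets. Separating each of them from the open set shows that $P=D+[-1,1]^d$ is a polytope. Then so is $D=\{t:t+[-1,1]^d\subset P\}$. Thus the parametric conclusion of Theorem 2 characterizes polytopes among compact convex ranges.

The complexity bound fails for curved ranges too. On the unit disc, the zero function and the function $\max\{\langle a,t\rangle-1+3\varepsilon,0\}$ with $|a|=1$ differ only on a cap, and there are $\Omega(\varepsilon^{-1/2})$ disjoint caps of this kind. Maximizing even one convex function therefore takes that many calls.

2) This explains the price of the reduction in [14], [16]. For any nonempty closed set $M\subset R^p$, the function $q(x)=|x|^2-\operatorname{dist}(x,M)^2$ is convex, and
$$M=\{x:\ \exists t,\ \ |x|^2\le t,\ \ t-q(x)\le0\}$$
(see [15]). So one additional variable, one convex constraint and one reverse convex constraint describe every closed set. By Theorem 1, without the convex constraint, additional variables never lead outside the complements of finite unions of convex sets.

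Like the method of [14], Algorithm 1 needs no stability condition. The quantity it approximates is the margin $v$ by which the constraints can be met. If a concave objective is treated as one more constraint and its level is found by bisection, the result is a nearly feasible point whose value is at most the optimum plus $O(\varepsilon)$. Exact feasibility is not claimed.

3) Several ingredients are known. For $k=1$, reduction to convex programs goes back to [11], [17]. In that case our exponent $n$ agrees with Kovalev's bound $O(m^n)$ on the number of components of the complement of $m$ convex sets (see [2]).

The proof of Proposition 1 combines Helly's theorem with a selection argument of Browder's type [4] and the classical fact that a continuous face-preserving map of a polytope is onto. The saving obtained by leaving one coordinate uneliminated parallels the count of nerves of convex sets by Bukh and Jeffs [5]. Building fine grids with alternating quantifiers follows Fischer and Rabin [8] and Davenport and Heintz [7], and hiding a local perturbation is standard in oracle lower bounds [13].

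What we add is the comparison principle through any number of levels, the algorithm based on it, and a construction that attains the same exponent.

For $m$ polynomials of bounded degree in fixed dimension, Basu, Pollack and Roy [1] decide quantified sentences in $O(m^{(n_1+1)\cdots(n_k+1)})$ arithmetic operations. Theorems 3 and 4 show that a product of the same kind governs arbitrary convex data. They determine the exponent for oracle calls only. We have not determined the best exponent for the running time, nor whether the second logarithmic factor in Theorem 3 is needed.

## APPENDIX

### ILLUSTRATIVE EXAMPLES

**EXAMPLE 1.** Take two continuous convex functions on $[0,1]$, and put $\mu=\min_t\max\{\varphi_1(t),\varphi_2(t)\}$. Two closed subintervals cover $[0,1]$ exactly when one of them contains both endpoints, or when they meet and contain opposite endpoints. So (4) takes the form

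$$\max_t\min\{\varphi_1,\varphi_2\}=\min\left\{\begin{array}{ll}\max\{\varphi_1(0),\varphi_1(1)\},&\max\{\varphi_1(0),\mu,\varphi_2(1)\},\\ \max\{\varphi_2(0),\varphi_2(1)\},&\max\{\varphi_2(0),\mu,\varphi_1(1)\}\end{array}\right\}.$$

Let $\varphi_i=(t-u_i)^2$, where the minimizer first chooses $u\in[0,1]^2$. Then $\mu=(u_2-u_1)^2/4$. The two programs in the left column have value $1/4$. Those in the right column have value $1/16$, attained at $u=(1/4,3/4)$ and $u=(3/4,1/4)$. Hence $v=1/16$. Restricting the maximizer to the vertices $t=0,1$ would give the wrong value $0$.

**EXAMPLE 2.** We show that Theorem 1 may require $(m-2)!$ convex sets, already for $p=4$.

Let $r=m-2\ge2$. Assign to the permutations $\pi$ of $\{1,\dots,r\}$ distinct points $x_\pi$ of the curve $(s,s^2,s^3,s^4)$. Any two of these points span an edge of the convex hull of all of them, as the polynomial $(s-s_1)^2(s-s_2)^2$ shows. In $R^4\times R$, take the halfspaces $t\le0$ and $t\ge r$, together with the polytopes
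$$C_i=\operatorname{conv}\bigcup_\pi\ \{x_\pi\}\times[\pi(i)-1,\pi(i)],\qquad i=1,\dots,r.$$
These $m$ sets cover the line above each $x_\pi$.

Above the midpoint of $x_\pi$ and $x_{\pi'}$, where $\pi\ne\pi'$, the section of $C_i$ is the unit interval with right endpoint $(\pi(i)+\pi'(i))/2$. If these $r$ intervals covered $(0,r)$, the vector $(\pi+\pi')/2$ would be a permutation of $(1,\dots,r)$. This is impossible, because all permutation vectors lie on one sphere.

So no convex subset of the complement of the projection contains two of the points $x_\pi$, and at least $r!$ convex sets are needed.
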